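# Slicing Repair Costs into Layers: How the Value of Learning Adds Up Across Failure Types

Claude

*Autonomous unpublished manuscript*

In the warranty model of Ding, Rusmevichientong and Topaloglu, a company learns the probabilities of $n$ failure types and decides when to stop selling. Because it can learn, the company tolerates some expected loss per unit, measured by the learning bonus. We ask how the bonus of a product relates to the bonuses of its failure types. We show that the decomposition policy of these authors adds the individual bonuses, which can overstate the true bonus by a factor arbitrarily close to $n$. When the estimated failure probabilities are at most $1/2$ and demand is steady up to a fixed factor, we determine the bonus up to constants independent of $n$, the horizon, the warranty duration and the amount of past data. The bonus is then at least a constant times the Euclidean norm of the individual bonuses, and the worst overstatement has order $\sqrt n$. We also give a new upper bound on the value function, valid for every instance, that uses $n$ one dimensional dynamic programs. Under the same two assumptions, it overstates the bonus by at most a constant times $\sqrt{1+\frac12\ln R}$ for every $n$, where $R$ is the ratio of the largest repair cost to the smallest. Our constants are large, but in the large demand limit with equal failure estimates, the best possible constant in the last bound is one.

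Key words: optimal stopping; Bayesian learning; Gittins index; decomposition; convex order

## 1. Introduction

A company that sells a product under warranty may rationally keep selling at a small expected loss. Further sales reveal how reliable the product is, and the company can withdraw it if the news is bad. The largest loss worth tolerating measures the value of learning, and it determines the optimal policy.

Ding et al. (2014), henceforth DRT, study this problem with $n$ failure types. Their main method splits the revenue among the types and solves one dynamic program for each. This method gives an upper bound on the value function, but they do not analyze its error. Behind that error is a basic question: if we know what learning is worth for each failure type, what is it worth for the product? The following examples come from Proposition 7, and assume large demands and equal failure estimates.

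**Example 1: Many Similar Components.** Suppose that fifteen failure types have the same repair cost. Good news about one tends to offset bad news about another. Splitting by type misses this effect and tolerates 3.87 times the optimal loss. Merging the types into one, with fifteen times the sample size, gives the right answer.

**Example 2: Unequal Repair Costs.** Suppose instead that the costs are $1,2,\ldots,15$. Splitting by type overstates the tolerable loss by a factor of 3.41. The types cannot be merged directly, but all fifteen share the first dollar of cost, fourteen share the second, and so on. Merging within each layer reduces the factor to 1.15.

Our contributions are as follows. We show that the policy of DRT adds the bonuses of the failure types (Proposition 1), and that no separable solution of the Bellman inequalities improves on their bound at equal failure estimates (Proposition 2). We prove that slicing and merging gives an upper bound for every instance (Proposition 3).

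For steady demand and failure estimates at most $1/2$, we give a formula for the bonus that is accurate up to constants (Proposition 4). Under these assumptions, the formula yields our main result: the bonus dominates a constant times the Euclidean norm of the individual bonuses, and the layered bound has a guarantee free of $n$ (Proposition 5). The Euclidean inequality needs both assumptions (Proposition 6), and both guarantees have the best possible order (Proposition 7). These guarantees concern stopping thresholds and value bounds, rather than the profit of the approximate policies.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 analyzes splitting by type, and Section 5 develops the layered bound. Section 6 gives the guarantees, Section 7 evaluates their limits on examples, and Section 8 concludes.

## 2. Literature Review

The first related stream concerns one armed bandits. The break even revenue is the finite horizon index of Bradt et al. (1956), whose ratio form is familiar from Gittins (1979). Gittins and Wang (1992) call its deviation from the current mean the learning component. For a single unknown parameter, Lai (1987) gives asymptotic confidence bound approximations, and Lattimore (2016) gives finite horizon estimates in the Gaussian case. Yu (2011) compares Dirichlet bandits through convex orders, as we do for beta binomial models. Gaussian limits go back to Chernoff and Ray (1965), and Adusumilli (2021) obtains asymptotic dimension reductions for general bandit models. The limit in Proposition 7 is of this standard kind. We know of no earlier two sided estimate for the index of a sum of beta binomial components that is uniform in their number and in the horizon.

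The second stream concerns approximations of large dynamic programs. Adelman and Mersereau (2008) compare Lagrangian relaxations with separable solutions of the Bellman inequalities. Brown and Smith (2020) show that Lagrangian bounds become relatively tight in selection problems with many items. Here the relative error grows with the number of components. Splitting the revenue resembles splitting the strike of a basket option, which Hobson et al. (2005) identify with the worst case dependence among the assets, and this observation suggests Proposition 2. Chen and Goldberg (2018) give an additive approximation scheme for general stopping problems. AmaniHamedani et al. (2026) give a multiplicative one for nonnegative rewards and finitely many candidate models. These schemes do not relate the index of a sum to the indices of its terms.

The third stream supplies our tools. Lemma 1 extends an inequality of Hoeffding (1956) from binomial to beta binomial counts. Slicing a vector into level sets is the construction behind the extension of Lovász (1983). Mixtures of first and second moment norms describe static sums of independent variables in Johnson and Schechtman (1989) and Montgomery-Smith (1990), and our formula has the same form. Our upper estimate uses the light lower tails of nonnegative variables, as in Maurer (2003), and an entropy bound on selection bias, as in Russo and Zou (2016).

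## 3. Problem Formulation

### 3.1. Dynamic Program

We use the model of DRT. The demands $D_0,\ldots,D_\tau$ are positive integers. Each unit earns $r$ and is covered for $K$ periods. The repair costs are $c_1\ge\cdots\ge c_n>0$, and we let $R=c_1/c_n$ and $c^S=\sum_i c_i$.

A trial is one unit spending one period under warranty. Period $t$ has $W_t=\sum_{s=0}^t\mathbf 1(t-s<K)D_s$ trials, and $M_t=W_0+\cdots+W_{t-1}$ trials precede it. In state $\boldsymbol\theta$ at period $t\ge1$, the failure probabilities $P_i$ are independent with laws $\mathsf{Beta}(M_t\theta_i,M_t(1-\theta_i))$, read as point masses if $\theta_i\in\{0,1\}$. Given these, the failure counts $Y_{it}$ are independent $\mathsf{Binomial}(W_t,P_i)$ variables. The value functions satisfy $V_{\tau+1}=0$ and

$$V_t(\boldsymbol\theta)=\Big[(r-K\boldsymbol c^\top\boldsymbol\theta)D_t+\mathbb E\,V_{t+1}\Big(\frac{M_t\boldsymbol\theta+\boldsymbol Y_t}{M_{t+1}}\Big)\Big]^+.\tag{1}$$

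The optimal policy continues when $V_t(\boldsymbol\theta)>0$. We write $V_t(\boldsymbol\theta\,|\,\boldsymbol c,r)$ when we vary $\boldsymbol c\ge0$ and $r\in\mathbb R$. Proposition 1 of DRT shows that $V_t$ is decreasing and convex in each $\theta_i$, and its proof applies to all such $\boldsymbol c$ and $r$.

Let $V^k_t(\theta\,|\,c,\rho)$ be the value function with one failure type, repair cost $c$ and revenue $\rho$, when every $M_s$ and $W_s$ is multiplied by the integer $k$. The demands in the profit term are unchanged. The decomposition bound and the single failure benchmark of DRT are

$$V_t^U(\boldsymbol\theta)=\inf_{\rho_1+\cdots+\rho_n=r}\sum_iV_t^1(\theta_i\,|\,c_i,\rho_i),\qquad V^S_t(\boldsymbol\theta)=V_t^1(\boldsymbol c^\top\boldsymbol\theta/c^S\,|\,c^S,r).$$

Their decomposition based policy continues when $V^U_t(\boldsymbol\theta)>0$.

### 3.2. Learning Bonus

Fix $t$ and $\boldsymbol\theta$, and number the remaining periods $j=1,\ldots,H$, where $H=\tau-t+1$. Let $M=M_t$ and $w_j=W_{t+j-1}$. Let $A_j$ and $I_j$ be the total demand and the total number of trials in the first $j$ of these periods, and let $v_j=I_j/(M+I_j)$.

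We generate data as though sales never stop. Let $\mathcal F_j$ be the information and $\boldsymbol\theta^j$ the state after $j$ periods. The fall in estimated cost, $X_j=\boldsymbol c^\top(\boldsymbol\theta-\boldsymbol\theta^j)$, is a martingale with mean zero. The updating formula and the beta binomial variance give

$$\theta_i-\theta^j_i\le v_j\theta_i,\qquad \mathrm{Var}(\theta_i^j)=\frac{v_j\theta_i(1-\theta_i)}{M+1}.\tag{2}$$

A rule sells for $\sigma\in\{1,\ldots,H\}$ periods, where $\{\sigma>j\}\in\mathcal F_j$. By the martingale property, its expected profit is

$$(r-K\boldsymbol c^\top\boldsymbol\theta)\,\mathbb EA_\sigma+K\,\mathbb E\{A_\sigma X_{H-1}\}.\tag{3}$$

The value $V_t(\boldsymbol\theta)$ is the positive part of the maximum of (3). We define the **learning bonus** as

$$b_t(\boldsymbol\theta)=\max_\sigma\frac{\mathbb E\{A_\sigma X_{H-1}\}}{\mathbb EA_\sigma}.\tag{4}$$

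Randomized rules are mixtures of the finitely many deterministic ones, so they do not increase this maximum. We write $\beta_t^k(\theta)$ for the bonus in the problem $V_t^k$ with unit repair cost, and we omit the state when it is clear.

## 4. Structural Properties

Since (3) is linear in $(\boldsymbol c,r)$, the value $V_t$ is subadditive and positively homogeneous in $(\boldsymbol c,r)$. Likewise, $b_t$ has these properties in $\boldsymbol c$. The next proposition identifies the decomposition based policy.

PROPOSITION 1 **(Splitting Adds Bonuses)**. *Let $b_t^U=\sum_ic_i\beta^1_t(\theta_i)$. The optimal policy continues if and only if $r>K(\boldsymbol c^\top\boldsymbol\theta-b_t)$. The decomposition based policy continues if and only if $r>K(\boldsymbol c^\top\boldsymbol\theta-b^U_t)$. Furthermore, $b_t\le b^U_t\le nb_t$.*

*Proof.* The first claim follows from (3) and (4). For the second, let $\rho_i^*=Kc_i(\theta_i-\beta_t^1(\theta_i))$. The value $V_t^1(\theta_i\,|\,c_i,\rho_i)$ vanishes for $\rho_i\le\rho_i^*$ and is always at least $D_t(\rho_i-\rho_i^*)$. Thus, $V_t^U=0$ if $r\le\sum_i\rho_i^*$, and otherwise $V_t^U\ge D_t(r-\sum_i\rho_i^*)>0$.

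If only type $i$ has a nonzero cost, then (1) reduces to the one type problem. Hence, subadditivity gives $b_t\le b_t^U$. Finally, a rule that watches only type $i$ is independent of the other types, so $b_t\ge c_i\beta^1_t(\theta_i)$ for every $i$. $\square$

In particular, the decomposition based policy needs only one table of bonuses, and the subgradient search of DRT can be skipped.

At a state with equal coordinates, we have $V^U_t=V^S_t$. Indeed, the split $\rho_i=rc_i/c^S$ gives one inequality and subadditivity gives the other. At such states, splitting treats the failure types as perfectly correlated. Other separable approximations share this weakness.

PROPOSITION 2 **(Limit of Separable Bounds)**. *Let $F_s(\boldsymbol\theta)=\sum_if_{is}(\theta_i)$ for $s=t,\ldots,\tau+1$ be nonnegative functions that satisfy (1) on $[0,1]^n$ with $\ge$ in place of equality. Then, $F_t\ge V_t^U$ at every state with equal coordinates.*

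*Proof.* From such a state, all coordinates of the next state have the same marginal law. The expectation of a separable function depends only on the marginals. Therefore, $\theta\mapsto F_s(\theta,\ldots,\theta)$ satisfies the Bellman inequalities of the one type problem with cost $c^S$. Backward induction gives $F_t\ge V^S_t=V^U_t$ at these states. $\square$

## 5. Upper Bounds and Layered Policy

To capture the offsetting of independent news, we merge failure types. We write $\le_{cx}$ for the convex order.

LEMMA 1 **(Pooling)**. *Let $\boldsymbol\alpha\ge0$ have a positive integer sum $k$, where either $\boldsymbol\alpha\in\{0,1\}^n$ or $k=1$. Let $\bar\theta=\boldsymbol\alpha^\top\boldsymbol\theta/k$. Then,*

$$\boldsymbol\alpha^\top\boldsymbol Y_t\le_{cx}\mathsf{Binomial}\big(kW_t,\mathsf{Beta}(kM_t\bar\theta,kM_t(1-\bar\theta))\big).$$

*Consequently, $V_t(\boldsymbol\theta\,|\,a\boldsymbol\alpha,\rho)\le V_t^k(\bar\theta\,|\,ak,\rho)$ for all $a\ge0$ and $\rho\in\mathbb R$.*

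*Proof.* Discard the types with $\alpha_i=0$ and let $\bar P=\boldsymbol\alpha^\top\boldsymbol P/k$. Conditional on $\boldsymbol P$, we have $\boldsymbol\alpha^\top\boldsymbol Y_t\le_{cx}\mathsf{Binomial}(kW_t,\bar P)$. For binary weights, this is the result of Hoeffding (1956) that the number of successes in independent trials is dominated by the binomial with the same number of trials and the same mean. For $k=1$, each trial contributes a variable in $[0,1]$ with mean $\bar P$, which is dominated by a Bernoulli variable.

Next, take independent unit scale gamma variables $G_i$ and $G_i'$ with shapes $\alpha_iM_t\theta_i$ and $\alpha_iM_t(1-\theta_i)$. The ratios $\tilde P_i=G_i/(G_i+G_i')$ are independent of the totals $T_i=G_i+G_i'$. The variable

$$P^*=\frac{\sum_iG_i}{\sum_iT_i}=\sum_i\frac{T_i}{\sum_lT_l}\,\tilde P_i$$

has the beta law in the lemma, and $\mathbb E\{P^*\,|\,\tilde{\boldsymbol P}\}=\boldsymbol\alpha^\top\tilde{\boldsymbol P}/k$. Beta laws with a fixed mean decrease in convex order as the sum of their parameters grows (Adell et al. 1996). Since $\alpha_i\le1$, we get $P_i\le_{cx}\tilde P_i$, and hence $\bar P\le_{cx}P^*$. The expectation of a convex function of $\mathsf{Binomial}(kW_t,p)$ is convex in $p$, so the first claim follows.

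The second claim follows by backward induction. The two problems have the same immediate profit, and the next weighted mean is $(kM_t\bar\theta+\boldsymbol\alpha^\top\boldsymbol Y_t)/(kM_{t+1})$. We bound $V_{t+1}$ by $V_{t+1}^k$ at this mean, and apply the first claim to the convex function $V^k_{t+1}$. $\square$

Let $c_{n+1}=0$, $\Delta_k=c_k-c_{k+1}$ and $\Theta_k=\theta_1+\cdots+\theta_k$. Layer $k$ charges $\Delta_k$ for every failure of the $k$ most expensive types. We define the **layered bound** and its bonus by

$$V_t^P(\boldsymbol\theta)=\inf_{\rho_1+\cdots+\rho_n=r}\sum_{k=1}^nV_t^k(\Theta_k/k\,|\,k\Delta_k,\rho_k),\qquad b^P_t=\sum_{k=1}^nk\Delta_k\,\beta_t^k(\Theta_k/k).$$

PROPOSITION 3 **(Upper Bounds)**. *For every instance and state, we have $V_t\le V_t^P$, $V_t\le V^S_t$ and $b_t\le b_t^P$. Furthermore, $V^P_t>0$ if and only if $r>K(\boldsymbol c^\top\boldsymbol\theta-b_t^P)$.*

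*Proof.* We have $\boldsymbol c=\sum_k\Delta_k\mathbf 1_{\{1,\ldots,k\}}$. Subadditivity and Lemma 1 give $V_t\le V_t^P$. Lemma 1 with $\boldsymbol\alpha=\boldsymbol c/c^S$ gives $V_t\le V_t^S$. The last claim follows as in Proposition 1, because $\sum_k\Delta_k\Theta_k=\boldsymbol c^\top\boldsymbol\theta$. Since $V_t\le V_t^P$ for every $r$, comparing the two thresholds gives $b_t\le b^P_t$. $\square$

The layered policy continues when $V_t^P>0$. It uses $n$ scalar dynamic programs, the $k$th on a grid $k$ times finer than that of a single type. The proposition also shows that the single failure policy, which DRT introduce as a heuristic, never stops before the optimal policy.

Proposition 6 of DRT states that scaling up the demands shrinks the continuation region. Thus, $\beta_t^k\le\beta_t^1$, and $b^P_t\le b^U_t$ at equal failure estimates. This order can fail elsewhere, for example at $\boldsymbol\theta=(0,1)$, but one can always use the smaller of the two bounds.

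## 6. Lower Bounds and Guarantees

### 6.1. A Formula for the Bonus

We call the demand **$\Gamma$-steady** if, for some $\bar D$, we have $\bar D\le D_s\le\Gamma\bar D$ for $s\ge1$ and $D_0\le\Gamma\bar D$. Every test problem of DRT is $1$-steady.

Assume that $t<\tau$. Let $J$ be the first $j\le\lfloor H/2\rfloor$ with $I_j\ge M$, or $\lfloor H/2\rfloor$ if there is none. Thus, $J$ is the time needed to double the data, capped at half the remaining horizon. Define

$$v=v_J,\qquad L=\ln(H/J),\qquad\kappa=\frac{L}{vM}.$$

These quantities do not depend on $\boldsymbol c$ or $\boldsymbol\theta$. We let

$$\begin{aligned}\Lambda_\kappa&=\max\Big\{\sum_i\theta_ic_ix_i:\ \boldsymbol x\in[0,1]^n,\ \sum_i\theta_ix_i^2\le\kappa\Big\}\\&=\min_{y\ge0}\Big\{\sum_i\theta_i[c_i-y]^++\Big(\kappa\sum_i\theta_i\min\{c_i,y\}^2\Big)^{1/2}\Big\}.\end{aligned}\tag{5}$$

The maximum is at most the minimum by the Cauchy–Schwarz inequality. If $\sum_i\theta_i\le\kappa$, then equality holds at $x_i=1$ and $y=0$. Otherwise, it holds at $x_i=\min\{c_i/y,1\}$, with $y$ chosen so that $\sum_i\theta_ix_i^2=\kappa$.

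PROPOSITION 4 **(Size of the Bonus)**. *If the demand is $\Gamma$-steady, $t<\tau$ and $\boldsymbol\theta\in[0,\frac12]^n$, then*

$$\frac{v\Lambda_\kappa}{58\,\Gamma}\le b_t\le18\,\Gamma^{3/2}\,v\Lambda_\kappa.$$

*Furthermore, letting $\phi_\kappa(x)=\min\{x,\sqrt{\kappa x}\}$, we have $k\beta_t^k(\theta)\le18\,\Gamma^{3/2}v\,\phi_\kappa(k\theta)$ for all $k$ and $\theta$.*

The upper estimates are proved in Appendix A. The lower estimate comes from a single review after $J$ periods, using the test in the next lemma. The proof of the lemma is in Appendix B.

LEMMA 2 **(Screening Test)**. *Let $\boldsymbol\theta\in[0,\frac12]^n$ and $\ell>0$. There is an $\mathcal F_J$-measurable variable $f\in[0,1]$ such that*

$$\mathbb Ef\le\tfrac12e^{-\ell},\qquad\mathbb E\{fX_J\}\ge\tfrac1{23}\,e^{-\ell}\,v\,\Lambda_{\ell/(vM)}.$$

*Proof of the lower estimate in Proposition 4.* Take $\ell=L$. Sell for $J$ periods, and then sell until the end with probability $f$, stopping otherwise. Steadiness and $J\le H/2$ give $A_J/(A_H-A_J)\le2\Gamma e^{-L}$. Therefore,

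$$b_t\ge\frac{\mathbb E\{fX_J\}}{A_J/(A_H-A_J)+\mathbb Ef}\ge\frac{v\Lambda_\kappa}{23\,(2\Gamma+\frac12)}\ge\frac{v\Lambda_\kappa}{58\,\Gamma}.\qquad\square$$

The formula shows when splitting by type works. For $n$ identical types, $b^U_t/b_t$ has order $n\phi_\kappa(\theta)/\phi_\kappa(n\theta)$. This expression equals one when $n\theta\le\kappa$, so that few failures are expected. It equals $\sqrt n$ when $\theta\ge\kappa$.

### 6.2. Accuracy of the Two Decompositions

The following proposition is our main result.

PROPOSITION 5 **(Uniform Guarantees)**. *Assume that the demand is $\Gamma$-steady, $t<\tau$ and $\boldsymbol\theta\in[0,\frac12]^n$. Let $C=1044\,\Gamma^{5/2}$ and $\gamma=\sqrt{1+\frac12\ln R}$.*

(1) *We have $b_t\ge C^{-1}\big(\sum_ic_i^2\beta_t^1(\theta_i)^2\big)^{1/2}$. In particular, $b_t^U\le C\sqrt n\,b_t$.*

(2) *We have $b_t\le b_t^P\le C\gamma\,b_t$.*

(3) *If $r\ge K\boldsymbol c^\top\boldsymbol\theta$, then $V_t\le V_t^P\le C\gamma\,V_t$.*

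*Proof.* For a nonnegative vector $\boldsymbol u$ of Euclidean length one, the choice $x_i=u_i\phi_\kappa(\theta_i)/\theta_i$, with $x_i=0$ if $\theta_i=0$, is feasible in (5). Maximizing over $\boldsymbol u$ gives $\Lambda_\kappa^2\ge\sum_ic_i^2\phi_\kappa(\theta_i)^2$. The first part now follows from Proposition 4.

For the second part, let $\Theta(u)=\sum_{i:c_i>u}\theta_i$. This function equals $\Theta_n$ on $[0,c_n)$, and $\sum_i\theta_ic_i^2=c_n^2\Theta_n+\int_{c_n}^{c_1}2u\,\Theta(u)\,du$. The Cauchy–Schwarz inequality gives

$$\int_0^{c_1}\!\sqrt{\Theta(u)}\,du\le\Big(1+\int_{c_n}^{c_1}\frac{du}{2u}\Big)^{1/2}\Big(\sum_i\theta_ic_i^2\Big)^{1/2}=\gamma\Big(\sum_i\theta_ic_i^2\Big)^{1/2}.\tag{6}$$

Truncating the costs at a positive level does not increase their ratio. Taking the minimizing $y$ in (5) and applying (6) to the truncated costs, we obtain

$$\sum_k\Delta_k\phi_\kappa(\Theta_k)=\int_0^\infty\!\phi_\kappa(\Theta(u))\,du\le\int_y^\infty\!\Theta(u)\,du+\int_0^y\!\sqrt{\kappa\Theta(u)}\,du\le\gamma\Lambda_\kappa.\tag{7}$$

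By Proposition 4, we get $b_t^P\le18\Gamma^{3/2}\gamma v\Lambda_\kappa\le C\gamma b_t$.

For the third part, let $x=r-K\boldsymbol c^\top\boldsymbol\theta\ge0$ and $\kappa_0=1/(vM)$. Split the revenue so that every layer has a nonnegative margin. Appendix A shows that $v_{H-1}\le8\Gamma v$. Hence, by (2), the expected positive part of $X_{H-1}$ in the pooled problem of layer $k$ is at most

$$\Delta_k\min\big\{v_{H-1}\Theta_k,\sqrt{v_{H-1}\Theta_k/M}\big\}\le8\Gamma v\Delta_k\phi_{\kappa_0}(\Theta_k).$$

Using (3), and (7) with $\kappa_0$ in place of $\kappa$, we get $V^P_t\le xA_H+8\Gamma\gamma KA_Hv\Lambda_{\kappa_0}$.

On the other hand, never stopping shows that $V_t\ge xA_H$. The single review from Lemma 2 with $\ell=1$, together with $A_H-A_J\ge A_H/(2\Gamma)$, shows that $V_t\ge KA_Hv\Lambda_{\kappa_0}/(126\Gamma)$. Thus, $V_t^P\le(1+1008\Gamma^2\gamma)V_t\le C\gamma V_t$. $\square$

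The first part is a Khintchine type inequality for bandit indices. It fails if we drop either assumption, as we prove in Appendix C.

PROPOSITION 6 **(Both Assumptions Matter)**. *Fix $n$.*

(1) *Over instances with $1$-steady demand and unrestricted $\boldsymbol\theta$, the supremum of $b_t^U/b_t$ is $n$.*

(2) *There are instances with unrestricted demand and arbitrarily small failure estimates for which $b_t^U/b_t\ge n/(6\ln n+18)$.*

### 6.3. Asymptotic Analysis

We now multiply every demand by $m$, as in the asymptotic regime of DRT. No steadiness is needed here. The proof of the next result is in Appendix D.

PROPOSITION 7 **(Sharp Limits)**. *Fix $t<\tau$ and a state whose coordinates all equal $\theta\in(0,1)$. As $m\to\infty$,*

$$\frac{b_t^U}{b_t}\to\frac{\|\boldsymbol c\|_1}{\|\boldsymbol c\|_2},\qquad\frac{b^P_t}{b_t}\to\frac{\sum_k\Delta_k\sqrt k}{\|\boldsymbol c\|_2}.$$

*If $r=K\boldsymbol c^\top\boldsymbol\theta$, then $V_t^U/V_t$ also converges to the first limit. For equal costs, the two limits are $\sqrt n$ and $1$. The supremum of the second limit over all $n$ and all costs with ratio at most $R$ is $\sqrt{1+\frac12\ln R}$.*

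Therefore, under the assumptions of Proposition 5 with fixed $\Gamma$, the worst overstatement of the bonus has exact order $\sqrt n$ for splitting by type. For layering, the worst overstatement over all $n$ has exact order $\sqrt{1+\ln R}$.

## 7. Numerical Illustration

Table 1 evaluates the limits in Proposition 7. Its entries come from the formulas rather than from simulation.

**Table 1. Approximate bonus divided by true bonus, in the large demand limit with equal failure estimates.**

| Repair costs | Split by type | Layered |
|---|---|---|
| $(0.8,0.4)$, test problems of DRT | 1.34 | 1.08 |
| $(99,79,39)$, phone example of DRT | 1.64 | 1.09 |
| $(0.8,0.7,0.6,0.5,0.4)$, test problems of DRT | 2.18 | 1.09 |
| $(15,14,\ldots,1)$ | 3.41 | 1.15 |
| Fifteen equal costs | 3.87 | 1.00 |

The greedy policy uses a bonus of zero. A ratio above two therefore puts the threshold farther from the optimal one than the greedy threshold is. This observation is consistent with Table 2 of DRT, where the greedy policy sometimes beats the decomposition based policy with five failure types and large demands, but never with two types.

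## 8. Conclusions and Extensions

With steady demand and failure estimates at most $1/2$, learning bonuses add linearly when few failures are expected, and like standard deviations when every type fails often, in both cases up to constants. Splitting by type always adds them linearly. Slicing by cost follows both regimes, and its error is controlled by the spread of the repair costs.

Both upper bounds extend to the Dirichlet multinomial model, for which DRT leave the validity of their bound unresolved. Subadditivity does not need independence. Moreover, the total count of any set of types in that model is beta binomial, with a law that depends only on the sum of their estimates. Thus, $V_t\le V_t^U$ still holds, and the layered bound holds with $V_t^1(\Theta_k\,|\,\Delta_k,\rho_k)$ as the value of layer $k$.

We made no attempt to optimize $C$, which is far too large for numerical use, and finding its best value remains open. We also do not know whether the layered bound has a guarantee free of $n$ under arbitrary demand.

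## Appendix A: Upper Estimates in Proposition 4

**Consequences of steady demand.** For $s\ge1$, we have $\bar D\min\{s,K\}\le W_s\le2\Gamma\bar D\min\{s,K\}$. Thus, for $i\le j$,

$$w_i\le2\Gamma w_j,\qquad w_j\le2\Gamma\,\frac ji\,w_i,\qquad\frac{A_H}{A_j}\le\frac{\Gamma H}j.\tag{A.1}$$

If $I_J\ge M$, then $v\ge\frac12$. Otherwise, $H-1\le2J$, and (A.1) bounds each of $w_{2i-1}$ and $w_{2i}$ by $4\Gamma w_i$, so $I_{H-1}\le8\Gamma I_J$. In both cases, $v_{H-1}\le8\Gamma v$. By (2) and (4), for any $\boldsymbol c\ge0$,

$$b_t\le8\Gamma v\sum_i\theta_ic_i.\tag{A.2}$$

Let $\delta_j=(M+I_{j-1})^{-1}-(M+I_j)^{-1}$ and $\omega_j=\min\{1,\sqrt{j/J}\}$. We claim that

$$\sum_{j=1}^{H-1}\frac{\delta_j}{\omega_j}\le\frac{40\,\Gamma^2v}M.\tag{A.3}$$

The terms with $j\ge J$ total at most $v_{H-1}/M\le8\Gamma v/M$. If $J\ge2$, then (A.1) gives $I_{J-1}\ge Jw_{J-1}/(4\Gamma)$, and hence $w_j\le8\Gamma^2I_{J-1}/J$ for $j<J$. Also, $I_{J-1}<M$ implies $I_{J-1}/M\le2v$. Since $\delta_j\le w_j/M^2$ and $\sum_{j<J}\sqrt{J/j}\le2J$, the terms with $j<J$ total at most $32\Gamma^2v/M$, proving the claim.

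**Good news has a light tail.** One trial changes an estimate $\theta$ based on $m$ trials to $\theta'=\theta+(Y-\theta)/(m+1)$, where $Y$ is Bernoulli with mean $\theta$. For $x\ge0$, we have $\mathbb Ee^{-x(Y-\theta)}\le e^{\theta(e^{-x}-1+x)}\le e^{\theta x^2/2}$. Since also $\theta'\ge0$, it follows for $0\le\mu\le\lambda$ that

$$\mathbb Ee^{-\mu\theta'}\le\exp\Big(-\theta\Big[\mu-\frac{\lambda^2}{2(m+1)^2}\Big]^+\Big).$$

We iterate this bound backward through the trials of period $j$, over which the terms $(m+1)^{-2}$ sum to at most $\delta_j$. Letting $S_j=\sum_ic_i^2\theta_i^j$ and multiplying over the independent types, we get

$$\mathbb E\{e^{\lambda(X_j-X_{j-1})}\,|\,\mathcal F_{j-1}\}\le e^{\lambda^2\delta_jS_{j-1}/2}\qquad\text{for all }\lambda\ge0.\tag{A.4}$$

**Entropy of the best rule.** Set $r=K(\boldsymbol c^\top\boldsymbol\theta-b_t)$. Let $\sigma$ sell in the first period and follow the optimal policy afterward. This rule maximizes (3), with value zero, so it attains (4). Define the measure $\mathbb Q$ by the density $A_\sigma/\mathbb EA_\sigma$. Then, $b_t=\mathbb E_{\mathbb Q}X_{H-1}$.

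Since the value functions are decreasing, $A_\sigma$ is a decreasing function of the failure indicators, whereas $S_j$ is an increasing one. Each indicator can be written as $\mathbf 1(P_i+U>1)$ with its own independent uniform variable $U$. Harris's inequality states that increasing functions of independent variables are nonnegatively correlated. Therefore, $\mathbb E_{\mathbb Q}S_j\le S_0$.

Let $\eta_j$ be the relative entropy of the data in period $j$ under $\mathbb Q$ with respect to the original law, both conditioned on $\mathcal F_{j-1}$, and let $h_j=\mathbb E_{\mathbb Q}\eta_j$. By the chain rule,

$$\sum_{l=j}^{H-1}h_l=\mathbb E_{\mathbb Q}\ln\frac{A_\sigma}{\mathbb E\{A_\sigma\,|\,\mathcal F_{j-1}\}}\le\ln\frac{A_H}{A_j}.$$

The inequality holds because the ratio equals one on $\{\sigma<j\}$, while $A_j\le A_\sigma\le A_H$ on $\{\sigma\ge j\}$. Summation by parts, (A.1) and $L\ge\ln2$ give

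$$\sum_j\omega_jh_j\le\sum_{j\le J}(\omega_j-\omega_{j-1})\ln\frac{\Gamma H}{J\omega_j^2}\le\int_0^1\ln\frac{\Gamma H}{J\omega^2}\,d\omega=L+\ln\Gamma+2\le4\Gamma L.\tag{A.5}$$

The variational formula for relative entropy states that $\mathbb E_{\mathbb Q}Z\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\ln\mathbb Ee^Z$ (Boucheron et al. 2013, Chapter 4). Applying it conditionally with (A.4) and optimizing over $\lambda$ yields

$$\mathbb E_{\mathbb Q}\{X_j-X_{j-1}\,|\,\mathcal F_{j-1}\}\le\sqrt{2\eta_j\delta_jS_{j-1}}.$$

Two applications of the Cauchy–Schwarz inequality, with (A.3) and (A.5), now give

$$b_t\le\sum_j\sqrt{2h_j\delta_jS_0}\le\sqrt{320\,\Gamma^3LvS_0/M}\le18\,\Gamma^{3/2}v\sqrt{\kappa S_0}.\tag{A.6}$$

**Conclusion.** Write $c_i=[c_i-y]^++\min\{c_i,y\}$. Applying (A.2) to the first part and (A.6) to the second, subadditivity and (5) give $b_t\le18\Gamma^{3/2}v\Lambda_\kappa$.

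The argument uses steadiness only through (A.1), and it holds for all $\boldsymbol\theta$. Multiplying $M$ and every $w_j$ by $k$ preserves (A.1), $J$, $v$ and $L$, and replaces $\kappa$ with $\kappa/k$. Since $k\phi_{\kappa/k}(\theta)=\phi_\kappa(k\theta)$, the estimate for $\beta_t^k$ follows. $\square$

## Appendix B: Proof of Lemma 2

Let $I=I_J$ and $N=vM$, so that $1/N=1/I+1/M$.

**A test for one type.** Consider a type with estimate $\theta\le\frac12$. Let $Y$ be its number of failures in the $I$ trials and $\xi=\theta-\theta^J$. Let $q\le N$ be either a positive integer or a number in $[0,1)$. We construct a nonnegative decreasing function $Z$ of $Y$ with $\mathbb EZ=1$ such that $u=\mathbb E\{Z\xi\}$ satisfies

$$u\ge\frac{\theta q}{2M},\qquad\mathbb EZ^2\le e^{2\theta q^2/N},\qquad\mathbb E\{Z^2\xi\}\le4u\,\mathbb EZ^2.\tag{B.1}$$

Call a set of trials clean if it contains no failure. A given set of $j$ trials is clean with probability $\pi(j)=\prod_{l=0}^{j-1}(1-\theta M/(M+l))$. Given that it is clean, the mean of $\xi$ is $\theta j/(M+j)$.

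For an integer $q\le\min\{M,I\}$, let $Z_q$ be the probability, given the data, that a uniformly chosen set of $q$ trials is clean, divided by $\pi(q)$. Then, $u_q=\theta q/(M+q)\ge\theta q/(2M)$. Squaring $Z_q$ corresponds to choosing two such sets independently. Their union has at most $2q$ trials, so

$$\mathbb E\{Z_q^2\xi\}\le2u_q\,\mathbb EZ_q^2.\tag{B.2}$$

If $O$ is the size of their overlap, then $\mathbb EZ_q^2=\mathbb E\,\pi(2q-O)/\pi(q)^2$. Each factor of $\pi$ is at least $1-\theta\ge1/(1+2\theta)\ge\frac12$, and factors $q$ places apart differ by at most $\theta q/M$. Therefore,

$$\mathbb EZ_q^2\le\frac{\pi(2q)}{\pi(q)^2}\,\mathbb E(1+2\theta)^O\le\Big(1+\frac{2\theta q}M\Big)^q\Big(1+\frac{2\theta q}I\Big)^q\le e^{2\theta q^2/N}.$$

Here, we use the fact that the hypergeometric variable $O$ is dominated in convex order by $\mathsf{Binomial}(q,q/I)$ (Hoeffding 1963). Thus, (B.1) holds for integer $q$.

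For $q<1$, let $Z=1-q+qZ_1$, where $Z_1=(1-Y/I)/(1-\theta)\le2$. Then, $u=qu_1=q\theta/(M+1)$. Since $\mathrm{Var}(Y/I)\le\theta(1-\theta)/N$, we have $\mathbb EZ^2\le1+2\theta q^2/N$. Finally, (B.2) and $\mathbb EZ_1^2\le2$ give $\mathbb E\{Z^2\xi\}\le2q(1-q)u_1+4q^2u_1\le4u$. Thus, (B.1) holds again.

**Combining the tests.** Let $\boldsymbol x$ attain $\Lambda_{\ell/N}$ in (5). Let $q_i=Nx_i/\sqrt2$, rounded down to an integer if it is at least one, so that $q_i\ge Nx_i/(2\sqrt2)$. Write $Z^{(i)}$, $\xi_i$ and $u^{(i)}$ for the resulting quantities for type $i$, and let $Z=\prod_iZ^{(i)}$ and $T=e^\ell$. By independence and (B.1),

$$\mathbb EZ=1,\qquad\mathbb EZ^2\le T,\qquad\mathbb E\{Z\xi_i\}=u^{(i)},\qquad\mathbb E\{Z^2\xi_i\}\le4Tu^{(i)}.$$

Define $\psi(z)=z-\frac14z^2+\frac14([z-2]^+)^2$ and $f=\psi(Z/(2T))$. Since $0\le\psi(z)\le\min\{z,1\}$ for $z\ge0$, we have $f\in[0,1]$ and $\mathbb Ef\le1/(2T)$.

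Given the other types, both $\xi_i$ and the last term of $\psi(Z/(2T))$ decrease in the failure count of type $i$. Their covariance is therefore nonnegative, and

$$\mathbb E\{f\xi_i\}\ge\frac{u^{(i)}}{2T}-\frac{4Tu^{(i)}}{16T^2}=\frac{u^{(i)}}{4T}\ge\frac{v\,\theta_ix_i}{16\sqrt2\,T}.$$

Multiplying by $c_i$ and summing proves the lemma, because $16\sqrt2<23$. $\square$

## Appendix C: Proof of Proposition 6

**First part.** Take $K=t=1$, $D_0=M$, $D_s=M^2$ for $s\ge1$, $c_i=1$ and $\theta_i=1-1/M$. Let $M\to\infty$ with $H$ fixed. The variables $M(1-P_i)$ converge to independent unit exponentials. By (2), $MX_1$ and $MX_{H-1}$ both differ from $M\sum_i(\theta_i-P_i)$ by $o(1)$ in $L^2$. Hence, they converge in law, with bounded second moments, to $G_n-n$, where $G_n$ is gamma with shape $n$.

Replacing $X_{H-1}$ with $X_1$ in (4) changes $Mb_t$ by $o(1)$. After this replacement, the best rule sells for one period or for all $H$, according to whether $X_1$ exceeds the bonus. Thus, $Mb_t$ converges to the root $y_n$ of

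$$y=(H-1)\,\mathbb E[G_n-n-y]^+.$$

The logarithm of this expectation is $-y+O(\ln y)$ as $y\to\infty$, so $y_n/\ln H\to1$ as $H\to\infty$, for every $n$. The limiting ratio $b^U_t/b_t=ny_1/y_n$ therefore tends to $n$. Proposition 1 gives the matching upper bound.

**Second part.** Let $B=2n^2$, $K=t=B^{4n}+1$ and $\tau=t+B^{4n}$. Let $m\to\infty$ through multiples of $B^{3n}$, and set

$$D_0=m^3,\quad D_t=m^2,\quad D_{t+B^{4k}}=mB^{-3k}\ \ (k=1,\ldots,n),\quad c_i=B^{3i},\quad\theta_i=B^{-4i}/m^2.$$

All other demands equal one, and we list the costs in increasing order for convenience. We have $w_j\sim m^2$, $A_\sigma\sim m^2$ for every rule, and $\theta_iM\to\infty$. Thus, the failure counts converge, with bounded second moments, to independent Poisson processes $N_i$ with rates $B^{-4i}$ per period. Consequently, $MX_{B^{4k}}$ converges to

$$\zeta_k=\sum_iB^{3i}\big(B^{4(k-i)}-N_i(B^{4k})\big).$$

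For type $i$ alone, sell for $B^{4i}$ periods and continue to the end only if it has not failed. This rule shows that $\liminf mMc_i\beta^1_t(\theta_i)\ge1/e$.

For the product, write $\mathbb E\{A_\sigma X_{H-1}\}=-\mathbb E\{(A_H-A_\sigma)X_{H-1}\}$. The event that $t+B^{4k}$ is the first of the $n$ special periods to be missed belongs to $\mathcal F_{B^{4k}}$. On this event, $A_H-A_\sigma$ is within $O(1)$ of a constant that is at most $2mB^{-3k}$. Therefore,

$$\limsup mMb_t\le2\,\mathbb E\max_kB^{-3k}[-\zeta_k]^+.$$

A Poisson variable with mean $\mu$ has mean absolute deviation at most $\min\{2\mu,\sqrt\mu\}$. Hence, each term of $B^{-3k}\zeta_k$ with $i\ne k$ has mean absolute value at most $2/B$, and all of these terms together contribute at most one. The terms with $i=k$ contribute at most the expected maximum of $n$ unit Poisson variables, which is at most $\ln n+e-1$. It follows that $\liminf b_t^U/b_t\ge n/(2e(\ln n+e))>n/(6\ln n+18)$. $\square$

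## Appendix D: Proof of Proposition 7

Here, $D_s$ and $M_s$ denote the unscaled quantities. Let $\boldsymbol\theta'$ be the state that follows $\boldsymbol\theta$ in the scaled problem, and define

$$g_s^m(x,\boldsymbol\theta)=D_sx+\mathbb E\big[g^m_{s+1}\big(x+\sqrt m\,\boldsymbol c^\top(\boldsymbol\theta-\boldsymbol\theta'),\boldsymbol\theta'\big)\big]^+,\qquad g_{\tau+1}^m=0.$$

By (1), the scaled value is $K\sqrt m\,[g_s^m(x,\boldsymbol\theta)]^+$ at $x=\sqrt m\,(r/K-\boldsymbol c^\top\boldsymbol\theta)$. The function $g_s^m$ increases in $x$ with slope at least $D_s$, and its root is $-\sqrt m\,b_s$.

Similarly, let $g_{\tau+1}=0$ and $g_s(x)=D_sx+\mathbb E[g_{s+1}(x+\varepsilon_s)]^+$, where $\varepsilon_s$ is normal with mean zero and variance $1/M_s-1/M_{s+1}$. For $t<\tau$, we have $g_t(0)>0$, so the root $-z_t$ of $g_t$ is negative.

Let $\varsigma^2=\sum_ic_i^2\theta_i(1-\theta_i)$. We claim that $g_s^m(x_m,\boldsymbol\theta_m)\to\varsigma g_s(x/\varsigma)$ whenever $(x_m,\boldsymbol\theta_m)\to(x,\boldsymbol\theta)$. Indeed, the next state converges to $\boldsymbol\theta$ in probability. By the normal limits of the beta and binomial laws, the increment of $x$ converges in law to $\varsigma\varepsilon_s$. Its second moments are bounded, and $|g^m_{s+1}|$ grows at most linearly in $x$, uniformly in $m$ and the state. The claim thus follows by backward induction and uniform integrability.

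The roots converge as well, so $\sqrt m\,b_t\to z_t\varsigma$. Applying this result to one type at scale $km$ gives $\sqrt m\,k\beta_t^k(\theta)\to z_t\sqrt{k\theta(1-\theta)}$, which proves the two limits. If $r=K\boldsymbol c^\top\boldsymbol\theta$, then $V_t\sim K\sqrt m\,\varsigma g_t(0)$. Applying the same formula to $V^U_t=V^S_t$ gives the limit of $V_t^U/V_t$.

Finally, (6) bounds the second limit by $\sqrt{1+\frac12\ln R}$. For the costs $c_i=\min\{R,\max\{1,\frac12\sqrt{n/i}\}\}$, the fraction of costs above $u\in(1,R)$ tends to $1/(4u^2)$ as $n\to\infty$. Hence, both $\sum_k\Delta_k\sqrt{k/n}$ and $\|\boldsymbol c\|_2^2/n$ tend to $1+\frac12\ln R$, and the bound is attained in the limit. $\square$
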